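# The exact radius of convergence of the continuous regularized Gauss-Newton method under range invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaltenbacher, Neubauer and Ramm proved that the continuous regularized Gauss-Newton method converges to a solution $y$ if $F'(\bar u)=F'(u)R(\bar u,u)$ with $\|R(\bar u,u)-I\|\le C_R\|\bar u-u\|$, the initial error is orthogonal to $N(F'(y))$, and $h=C_R\|u_0-y\|$ is small. We show that the exact condition for this class of operators is $h\le1$, provided the factorization holds on a ball of radius larger than $\sqrt2\|u_0-y\|$. For every $h>1$ there is an injective problem whose trajectory has no limit, although all Hölder and logarithmic source conditions hold. For noisy data we prove upper bounds with an a priori stopping rule, together with matching lower bounds for arbitrary methods, uniformly in $\frac12\le h\le1$. At $h=1$ the optimal worst case exponent drops from $\frac{2\nu}{2\nu+1}$ to $\min\{\frac{2\nu}{2\nu+3},\frac{\nu}{2\nu+1}\}$, $0<\nu\le1$. If the bound on $R-I$ is relaxed to a Hölder bound or a small constant, no positive radius is valid for the whole class.

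**Key words.** nonlinear ill-posed problems, continuous Gauss-Newton method, range invariance, radius of convergence, lower bounds.

**AMS Subject Classifications:** 65J15, 65J20, 47J06

## 1. INTRODUCTION AND MAIN RESULTS

Let $H_1,H_2$ be real Hilbert spaces and let $y$ be a solution of the ill-posed equation

$$F(u)=f,\qquad F:H_1\to H_2 . \tag{1.1}$$

Given data with $\|f_\delta-f\|\le\delta$, the continuous regularized Gauss-Newton method follows the solution of

$$\dot u=-[F'(u)^*F'(u)+\varepsilon(t)I]^{-1}\big[F'(u)^*(F(u)-f_\delta)+\varepsilon(t)(u-u_0)\big],\quad u(0)=u_0 . \tag{1.2}$$

Throughout, $\varepsilon$ is continuous and positive on $[0,\infty)$ and tends to zero. The method is a continuous version of Bakushinskii's iteration [2]; see [1].

Kaltenbacher, Neubauer and Ramm [9] analyzed (1.2) under weak source conditions. One of their hypotheses is that $F$ is Fréchet differentiable in a ball $B(y,\rho)$ and satisfies the range invariance condition

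$$F'(\bar u)=F'(u)R(\bar u,u),\quad \|R(\bar u,u)-I\|\le C_R\|\bar u-u\|,\quad u,\bar u\in B(y,\rho). \tag{1.3}$$

For convergence one assumes

$$u_0-y\in N(F'(y))^\perp . \tag{1.4}$$

For rates one assumes the stronger condition

$$u_0-y=\varphi(F'(y)^*F'(y))v,\qquad \|v\|\le E . \tag{1.5}$$

We admit $\varphi(\lambda)=\lambda^\nu$ with $0<\nu\le1$ (the Hölder case) and $\varphi(\lambda)=(\ln(\mathrm e+1/\lambda))^{-p}$ with $p>0$ and $\varphi(0)=0$ (the logarithmic case). Some statements also require

$$\varepsilon\in C^1,\qquad 0\le-\dot\varepsilon\le c_\varepsilon\varepsilon\quad\text{for some }c_\varepsilon<\infty . \tag{1.6}$$

The closeness conditions in [9, Theorem 1.1 (ii)] restrict the dimensionless number

$$h=C_R\|u_0-y\| .$$

They imply $2h+c_\varepsilon<1$, and without a source condition they imply $h<(3-\sqrt5)/4\approx0.19$. Later results on Newton-type methods that use (1.3) also assume that $h$ is sufficiently small; see [10] and [7, Theorem 2]. We determine how large $h$ may be and what happens at the limit.

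Put $m=\max\{1-2\nu,0\}$ in the Hölder case and $m=1$ in the logarithmic case. The first results concern exact data.

**Theorem 1.1.** *Let $\delta=0$, let (1.3) hold with $\rho>\sqrt2\|u_0-y\|$, and assume (1.4) and $0<h\le1$. Then (1.2) has a unique global solution, $\|u(t)-y\|<\sqrt2\|u_0-y\|$ for all $t$, and $u(t)\to y$. If (1.5) and (1.6) hold as well, then*

$$\|u(t)-y\|=O\big(t^{-1/2}+\varphi(\varepsilon(t/2))^{1/(2+m)}\big). \tag{1.7}$$

*If in addition $h<1$ and, in the Hölder case, $\nu c_\varepsilon<1-h$, then*

$$\|u(t)-y\|=O\big(\varphi(\varepsilon(t))\big). \tag{1.8}$$

To state the examples, let $H=\mathbb R\times\ell^2$. We call $F:H\to H$ *admissible* if it is injective, $F(0)=0$, every $F'(u)$ is compact and injective, and (1.3) holds on all of $H$ with $C_R=1$.

**Theorem 1.2.** *Let $\delta=0$, $y=0$, $u_0=(h,0)$ with $h>0$, and let $\varepsilon$ satisfy (1.6). The operators below do not depend on $h$ or $\varepsilon$. For each of them, (1.5) holds for every $\varphi$ with $E=C_\varphi h$.*

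(a) *There is an admissible $F$ for which the solution of (1.2) is global and bounded, $F(u(t))\to f$, and*

- (i) *if $h>1$, then $u(t)$ has no limit in norm;*
- (ii) *if $h=1$ and $\int_0^\infty\varepsilon\,dt<\infty$, then $\limsup_{t\to\infty}t\|u(t)-y\|^2\ge\frac18$;*
- (iii) *if $h<1$, then $\liminf_{t\to\infty}t^{-1}\ln\|u(t)-y\|\ge-(1-h)$.*

(b) *For every nonincreasing $\gamma:[0,\infty)\to(0,1)$ tending to zero there is an admissible $F$ which maps weakly convergent sequences to norm convergent ones, such that for all $h>1$ the solution is global and $\limsup_{t\to\infty}\|u(t)-y\|^2/\gamma(t)>0$.*

Thus the radius $1/C_R$ is exact. By (ii), the term $t^{-1/2}$ in (1.7) cannot be improved: at $h=1$, exponential decay of $\varepsilon$ may give only algebraic convergence. By (iii) with $\varepsilon(t)=\mathrm e^{-c_\varepsilon t}$, estimate (1.8) can fail whenever $\nu c_\varepsilon>1-h$. Part (b) shows that weak continuity of $F$ does not restore any rate for $h>1$.

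For the factorization $F'(\bar u)=R(\bar u,u)F'(u)$, the analysis in [9] only needs $\|R-I\|$ to be bounded by a small constant. Under range invariance, a bound of this kind is enough for a frozen Newton method [8, Theorem 2]. It is not enough for (1.2).

**Corollary 1.3.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(s)/s\to\infty$ as $s\to0$, and let $d>0$. There are an injective $F:H\to H$ with Lipschitz continuous derivative and $\|F'\|\le4$, and points with $\|u_0-y\|=d$, such that*

$$F'(\bar u)=F'(u)R(\bar u,u),\qquad\|R(\bar u,u)-I\|\le\omega(\|\bar u-u\|)\quad\text{for all }u\ne\bar u,$$

*(1.5) holds for every $\varphi$ with $E=C_\varphi d$, and for exact data and every $\varepsilon$ satisfying (1.6) the solution of (1.2) has no limit in norm.*

We turn to noisy data. Replacing $F$ by $C_RF(\cdot/C_R)$ multiplies $u,u_0,y,v,\rho$ and $\delta$ by $C_R$, so we assume $C_R=1$. From now on $h$ may be any upper bound for $\|u_0-y\|$. Define

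$$\Delta=\delta^{\frac{2\nu}{2\nu+1}},\quad \beta=\max\{\tfrac12,\tfrac1{2\nu+1}\}\quad\text{(Hölder case)},\qquad \Delta=\varphi(\delta),\quad \beta=1\quad\text{(logarithmic case)}.$$

Here $\Delta$ is the classical rate. The rate that accounts for $h$ is

$$\Lambda=\kappa^{-\beta}\Delta,\qquad\text{where}\quad\kappa=\max\{1-h,\ \Delta^{2/(2\beta+1)}\}. \tag{1.9}$$

**Theorem 1.4.** *Let $\frac12\le h\le1$ and $\|u_0-y\|\le h$. Assume (1.5), and (1.3) with $C_R=1$ and $\rho>\sqrt2h$. Take $\varepsilon(t)=(1+t)^{-1/2}$ and define $t_\delta$ by*

$$\varepsilon(t_\delta)=\kappa^{2\beta-1}\delta^{\frac2{2\nu+1}}\quad\text{(Hölder case)},\qquad\varepsilon(t_\delta)=\delta\quad\text{(logarithmic case)}. \tag{1.10}$$

*There are $C,\delta_0>0$, depending only on $\varphi$ and $E$, such that for $0<\delta\le\delta_0$ the solution of (1.2) exists on $[0,t_\delta]$ and $\|u(t_\delta)-y\|\le C\Lambda$.*

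For given $F$, $u_0$, $\varphi$ and $E$, let $\mathcal M_h$ be the set of all $y$ that satisfy $\|u_0-y\|\le h$ and (1.5). The smallest possible worst case error is

$$\operatorname{err}(\delta,h)=\inf_{\mathcal R}\ \sup\{\|\mathcal R(f_\delta)-y\|:\ y\in\mathcal M_h,\ \|f_\delta-F(y)\|\le\delta\},$$

where the infimum runs over all maps $\mathcal R:H_2\to H_1$.

**Theorem 1.5.** *There is an admissible polynomial map $F$ of degree two with the following property. Let $u_0=0$. For every $\varphi$ there are $E_0,\delta_0>0$ such that, for $E\ge E_0$ and $0<\delta\le\delta_0$,*

$$\operatorname{err}(\delta,h)\ge\begin{cases}\Lambda/32&\text{if }\frac12\le h\le1,\\ \min\{1,\sqrt{h^2-1}\}&\text{if }h>1.\end{cases}$$

For $E\ge E_0$, Theorems 1.4 and 1.5 give the following exact orders for the worst operator in the class (1.3).

| source condition | fixed $h\in[\frac12,1)$ | $h=1$ | $h>1$ |
|---|---|---|---|
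| $0<\nu\le\frac12$ | $\delta^{2\nu/(2\nu+1)}$ | $\delta^{2\nu/(2\nu+3)}$ | no uniform convergence |
| $\frac12\le\nu\le1$ | $\delta^{2\nu/(2\nu+1)}$ | $\delta^{\nu/(2\nu+1)}$ | no uniform convergence |
| logarithmic | $(-\ln\delta)^{-p}$ | $(-\ln\delta)^{-p/3}$ | no uniform convergence |

**Remark 1.6.** Sharpness refers to the class of operators. An individual operator may allow a larger radius. Rule (1.10) is a priori, and we make no claim about the discrepancy principle.

Thresholds equal to one are familiar from Tikhonov regularization. If $F'$ has Lipschitz constant $L$ and $u_0-y=F'(y)^*\eta$, the estimate of Engl, Kunisch and Neubauer [4] requires $L\|\eta\|<1$ and contains the factor $(1-L\|\eta\|)^{-1/2}$. This corresponds to the factor $(1-h)^{-1/2}$ in (1.9) for $\nu=\frac12$. Conditions of type (1.3), with bounds on $h$, underlie the analysis of Tikhonov minimizers in [11], [12]. The geometric reason for a threshold is classical too: projection onto a curved set loses stability at a center of curvature (cf. [5], and [3] for least squares problems). Optimal convergence balls for the unregularized Gauss-Newton iteration in the well-posed case are given in [6]. To our knowledge, the exact radius for (1.2), the rates at that radius and the lower bounds have not been obtained before.

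As in [1] and [9], the upper bounds come from differential inequalities. Two observations remove the loss in the constants. The linearization error, the bias and the noise can be added in squares (Lemma 2.2). Moreover, (1.3) limits the angle through which $F'(u)^*\eta$ can turn (Lemma 2.1). At $h=1$ the quadratic terms in the error cancel, and a quartic term of the right sign remains.

## 2. AUXILIARY RESULTS

In Lemmas 2.1–2.4 we assume (1.3) with $C_R=1$, $\|u_0-y\|\le h$, $0<h\le1$ and $\rho>\sqrt2h$. We write

$$w=u_0-y,\quad e=u-y,\quad s=\|e\|,\quad X=s^2,\quad A=F'(u),\quad\mathcal A=F'(y).$$

Taking adjoints in (1.3) gives

$$\|(F'(\bar u)-F'(u))^*\eta\|\le\|\bar u-u\|\,\|F'(u)^*\eta\|,\qquad\eta\in H_2 . \tag{2.1}$$

In particular, $F'$ is bounded and Lipschitz continuous on $B(y,\rho)$.

The functions $\varphi$ are increasing and satisfy

$$\varphi(\lambda')\le C\,\frac{\lambda'}{\lambda}\,\varphi(\lambda),\qquad 0<\lambda\le\lambda' . \tag{2.2}$$

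In the logarithmic case this follows from $\varphi(\lambda')/\varphi(\lambda)\le(1+\ln(\lambda'/\lambda))^p$. In that case we also have $\varphi(\sqrt\lambda)\le2^p\varphi(\lambda)$.

**Lemma 2.1.** *Let $s\le\sqrt2h$.*

(a) *There is $q\in H_1$ with $F(u)-f=A(e+q)$ and $\|q\|\le s^2/2$.*

(b) *For every $\eta\in H_2$ there is $\mu\in[0,1+s]$ with $\|\mathcal A^*\eta-\mu A^*\eta\|\le\|\mathcal A^*\eta\|\sin s$.*

(c) *With $c_0=1/200$ and $\Gamma=1-h+X$,*

$$\tfrac14X^2+h^2\sin^2s\le X-c_0\Gamma X . \tag{2.3}$$

**Proof of Lemma 2.1.** (a) Let $r=F(u)-f-Ae=\int_0^1(F'(u-\tau e)-A)e\,d\tau$. By (2.1), $|(r,\eta)|\le\frac12s^2\|A^*\eta\|$ for all $\eta$. Hence $A^*\eta\mapsto(r,\eta)$ is a well-defined functional of norm at most $s^2/2$ on the range of $A^*$. Its Riesz representative $q$ satisfies $Aq=r$.

(b) Put $a(\tau)=F'(y+\tau e)^*\eta$. By (2.1),

$$\|a(\tau')-a(\tau)\|\le s|\tau'-\tau|\,\|a(\tau)\|,\qquad\tau,\tau'\in[0,1].$$

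If $a$ has a zero, it vanishes identically and we take $\mu=0$. Otherwise, for $n\ge2$, the angle between $a(j/n)$ and $a((j+1)/n)$ is at most $\arcsin(s/n)$. Angles obey the triangle inequality. Letting $n\to\infty$, we see that the angle $\vartheta$ between $a(0)$ and $a(1)$ is at most $s<\pi/2$. Take $\mu=\|a(0)\|\cos\vartheta/\|a(1)\|$. Then $\|a(0)-\mu a(1)\|=\|a(0)\|\sin\vartheta$, and $\mu\le1+s$ because $\|a(0)\|\le(1+s)\|a(1)\|$.

(c) For $X\le2$ the Taylor series of $\sin^2s$ alternates with decreasing terms. Therefore

$$X-\sin^2s\ge X^2\Big(\frac13-\frac{2X}{45}+\frac{X^2}{315}-\frac{2X^3}{14175}\Big).$$

The bracket decreases on $[0,2]$, and its value at $2$ exceeds $0.256>\frac14+c_0$. It remains to use $(1-h^2)\sin^2s\ge4\pi^{-2}(1-h)X$. $\square$

Write (1.2) as $\dot u=N_\varepsilon(u)-u$, so that $N_\varepsilon(u)$ is the result of one full regularized Gauss-Newton step. Along a solution,

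$$\dot X=-2X+2(e,N_\varepsilon(u)-y)\le-X+\|N_\varepsilon(u)-y\|^2 . \tag{2.4}$$

**Lemma 2.2.** *Let $s\le\sqrt2h$. For every decomposition $w=w'+\mathcal A^*(\eta+\mathcal A\zeta)$,*

$$\|N_\varepsilon(u)-y\|^2\le\big(\tfrac12X+6\varepsilon\|\zeta\|\big)^2+\big(\|w-w'\|\sin s+\|w'\|\big)^2+6\varepsilon\|\eta\|^2+\frac{\delta^2}\varepsilon . \tag{2.5}$$

**Proof of Lemma 2.2.** Let $T=A^*A+\varepsilon I$, $P=T^{-1}A^*A$ and $Q=\varepsilon T^{-1}$. Lemma 2.1 (a) gives

$$N_\varepsilon(u)-y=-Pq+Qw+T^{-1}A^*(f_\delta-f).$$

Define $M:H_1\times H_1\times H_2\to H_1$ by

$$M(a_1,a_2,a_3)=Pa_1+Qa_2+\sqrt{2\varepsilon}\,T^{-1}A^*a_3 .$$

Then $MM^*=P^2+Q^2+2PQ=I$, so $\|M\|\le1$.

Apply Lemma 2.1 (b) to $\tilde\eta=\eta+\mathcal A\zeta$. The resulting $\mu$ satisfies

$$\|w-\mu A^*\tilde\eta\|\le\|w-w'\|\sin s+\|w'\| .$$

With $R=R(y,u)$ we have $\mathcal A=AR$, and hence $QA^*\tilde\eta=\varepsilon T^{-1}A^*\eta+\varepsilon PR\zeta$. It follows that

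$$N_\varepsilon(u)-y=M\Big(-q+\mu\varepsilon R\zeta,\ \ w-\mu A^*\tilde\eta,\ \ \frac{f_\delta-f+\mu\varepsilon\eta}{\sqrt{2\varepsilon}}\Big).$$

Both $\mu\|R\|$ and $\mu^2$ are at most $(1+\sqrt2)^2<6$, which gives (2.5). $\square$

For $\alpha>0$ let $w_\alpha$ be the spectral component of $w$ belonging to $[0,\alpha]$ with respect to $\mathcal A^*\mathcal A$. By the spectral theorem,

$$w=w_\alpha+\mathcal A^*\eta_\alpha,\qquad\eta_\alpha=\mathcal A(\mathcal A^*\mathcal A)^{-1}(w-w_\alpha),\qquad\|w-w_\alpha\|\le h,\qquad\|\eta_\alpha\|^2\le h^2/\alpha .$$

Under (1.4), $w_\alpha\to0$ as $\alpha\to0$. Under (1.5), $\|w_\alpha\|\le E\varphi(\alpha)$. For $s\le\sqrt2h$, inequalities (2.3)–(2.5) give

$$\dot X\le-c_0\Gamma X+2s\|w_\alpha\|+\|w_\alpha\|^2+6\varepsilon\|\eta_\alpha\|^2+\delta^2/\varepsilon . \tag{2.6}$$

This holds for all $\alpha$ at each time, so $\alpha$ may depend on $t$ and on $u(t)$. Put $\bar\varepsilon=\sup\varepsilon$.

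**Lemma 2.3.** *Let $\|w_\alpha\|\le h/100$ and $\vartheta=\min\{1,\alpha/(6000\bar\varepsilon)\}$. If $\delta^2/\varepsilon(t)<\vartheta h^2/1000$ on $[0,t_1]$, then (1.2) has a unique solution on $[0,t_1]$, and $s<\sqrt2h$ there.*

**Proof of Lemma 2.3.** The right-hand side of (1.2) is bounded and Lipschitz continuous in $u$ on $[0,t_1]\times B(y,\rho)$. Since $s(0)\le h$, it suffices to show that $\dot X<0$ whenever $X=2h^2$.

Use (2.5) with $w'=(1-\vartheta)w+\vartheta w_\alpha$, $\eta=\vartheta\eta_\alpha$ and $\zeta=0$. Since $\sin\sqrt2<0.988$,

$$\|w-w'\|\sin s+\|w'\|\le h(1-\vartheta/500),\qquad6\varepsilon\|\eta\|^2\le\vartheta h^2/1000 .$$

Hence $\|N_\varepsilon(u)-y\|^2<h^4+h^2\le2h^2$, and (2.4) gives $\dot X<0$. $\square$

**Lemma 2.4.** *Assume (1.5), let $\varepsilon$ be nonincreasing, and let the solution satisfy $s\le\sqrt2h$ on $[0,t]$. Let $Y,D>0$ and $\kappa_Y=\max\{1-h,Y\}$ satisfy*

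$$\kappa_Y^{-m}\varphi(\varepsilon(t/2))^2+\delta^2/\varepsilon(t)\le D\kappa_YY . \tag{2.7}$$

*Then $X(t)\le C(Y+1/t)$, where $C$ depends only on $\varphi,E,\bar\varepsilon$ and $D$.*

**Proof of Lemma 2.4.** We first show that, whenever $X>0$,

$$\dot X\le-\tfrac12c_0\Gamma X+C\,\Gamma^{-m}\varphi(\varepsilon)^2+\delta^2/\varepsilon . \tag{2.8}$$

Since $0<\Gamma\le3$, Young's inequality gives

$$2s\|w_\alpha\|+\|w_\alpha\|^2\le\tfrac12c_0\Gamma X+C\|w_\alpha\|^2/\Gamma .$$

In the Hölder case with $\nu\le\frac12$ we have $\|\eta_\alpha\|^2\le E^2\alpha^{2\nu-1}$, and (2.8) follows from (2.6) with $\alpha=\varepsilon\Gamma$.

In the logarithmic case take $\alpha=\sqrt\varepsilon$ in (2.6). Then $\|w_\alpha\|\le2^pE\varphi(\varepsilon)$ and $\varepsilon\|\eta_\alpha\|^2\le\sqrt\varepsilon\le C\varphi(\varepsilon)^2$, which gives (2.8).

For $\frac12<\nu\le1$, write $w_\varepsilon=\mathcal A^*\eta$ and $w-w_\varepsilon=\mathcal A^*\mathcal A\zeta$ with $\|\eta\|\le E\varepsilon^{\nu-1/2}$ and $\|\zeta\|\le E\varepsilon^{\nu-1}$. Apply (2.3)–(2.5) with $w'=0$. Since $X\le\Gamma$,

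$$(\tfrac12X+6E\varepsilon^\nu)^2\le\tfrac14X^2+\tfrac12c_0\Gamma X+C\varepsilon^{2\nu},$$

and (2.8) follows again.

Now let $C_1\ge1$, and consider a time in $[t/2,t]$ at which $X\ge C_1Y$. Then $\Gamma\ge\kappa_Y$. By (2.7), the last two terms of (2.8) add up to at most $CD\Gamma X/C_1$. For $C_1$ large enough we obtain

$$\dot X\le-\tfrac14c_0\Gamma X\le-\tfrac14c_0X^2 .$$

If $X\le C_1Y$ somewhere in $[t/2,t]$, this bound therefore persists up to $t$. Otherwise, integration gives $X(t)\le8/(c_0t)$. $\square$

All our examples have the form

$$F(x,z)=(x-g(z),\ \Sigma z),\qquad(x,z)\in\mathbb R\times\ell^2 . \tag{2.9}$$

Here $\Sigma$ is a compact diagonal operator with entries in $(0,1]$, $g\in C^1(\ell^2)$, $g(0)=0$, and $\nabla g$ is nonexpansive.

**Lemma 2.5.** *The operator (2.9) is admissible, with $\|R(\bar u,u)-I\|=\|\nabla g(\bar z)-\nabla g(z)\|$. For $f_\delta=0$ and $u_0=(h,0)$, the solution of (1.2) satisfies*

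$$\dot x+x=h-\mu,\qquad\dot z+z=\mu\,Q\nabla g(z),\qquad\Big(\frac d{dt}+1\Big)(x-g(z))=\varepsilon\mu, \tag{2.10}$$

*where now $Q=\varepsilon(\Sigma^2+\varepsilon I)^{-1}$ and*

$$\mu=\frac{h+(\nabla g(z),z)-g(z)}{1+\varepsilon+(Q\nabla g(z),\nabla g(z))} . \tag{2.11}$$

**Proof of Lemma 2.5.** Injectivity of $F$ is clear. We have $F'(u)=\mathcal DS(u)$, where

$$\mathcal D=\operatorname{diag}(1,\Sigma),\qquad S(u)(\xi,\zeta)=(\xi-(\nabla g(z),\zeta),\ \zeta).$$

The operator $S(u)$ is invertible, so $F'(u)$ is compact and injective. For $R=S(u)^{-1}S(\bar u)$ we get $(R-I)(\xi,\zeta)=((\nabla g(z)-\nabla g(\bar z),\zeta),0)$.

Equation (1.2) is equivalent to $A^*(A\dot u+F(u))+\varepsilon(\dot u+u-u_0)=0$. Define $\mu$ by the third equation in (2.10). Then $A\dot u+F(u)=(\varepsilon\mu,\Sigma(\dot z+z))$. Since $A^*(\xi,\zeta)=(\xi,\Sigma\zeta-\xi\nabla g(z))$, the first two equations follow. Inserting them into the third gives (2.11). $\square$

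**Lemma 2.6.** *In (2.9) let $g(z)=\frac12(Bz,z)$ with $B=B^*$ and $\|B\|\le1$, and let $u_0=0$. Suppose that $0<a\le1$, $\|z\|\le1$ and*

$$a^2+\|z\|^2\le h^2,\qquad\|\Sigma z\|\le\delta,\qquad z-aBz=r\chi,$$

*where $r\ge0$ and $\chi$ is a unit eigenvector of $\Sigma$ with eigenvalue $\sigma$. There is $C$, depending only on $\varphi$, such that $\operatorname{err}(\delta,h)\ge\|z\|$ whenever $E\ge C(1+r/\varphi(\sigma^2))$.*

**Proof of Lemma 2.6.** Put $y_\pm=(-a,\pm z)$. Then $\|u_0-y_\pm\|\le h$, and $(-a-g(z),0)$ lies within $\delta$ of both $F(y_+)$ and $F(y_-)$. On these data, every reconstruction has error at least $\|z\|$ for one of the two points. It remains to verify (1.5), and by symmetry we consider only $y_+$.

Let $S=S(y_+)$ and $A=\mathcal DS$. Then $\|S\|,\|S^{-1}\|\le2$ and

$$u_0-y_+=(a,-z)=S^*(a,-r\chi).$$

If $\xi$ is a unit eigenvector of $\mathcal D$ with eigenvalue $\tau$, then $A^*AS^{-1}\xi=\tau^2S^*\xi$. By (2.2), $1/\varphi(\lambda)\le C(1+\tau^2/\lambda)/\varphi(\tau^2)$ for all $\lambda>0$. The spectral theorem therefore gives

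$$\|\varphi(A^*A)^{-1}S^*\xi\|\le\frac{C\,\|S^*\xi+S^{-1}\xi\|}{\varphi(\tau^2)}\le\frac{4C}{\varphi(\tau^2)} .$$

Apply this to $\xi=(1,0)$ and to $\xi=(0,\chi)$. $\square$

## 3. PROOF OF THE MAIN RESULTS

**Proof of Theorem 1.1.** We may assume $C_R=1$. By (1.4), Lemma 2.3 applies for small $\alpha$ and every $t_1$. This gives existence, uniqueness and $s<\sqrt2h$. For fixed $\alpha$, (2.6) implies

$$\dot X\le-c_0X^2+4\|w_\alpha\|+6\varepsilon(t)/\alpha .$$

Hence $c_0\limsup X^2\le4\|w_\alpha\|$. Letting $\alpha\to0$ proves convergence.

Estimate (1.7) is Lemma 2.4 with $Y=\varphi(\varepsilon(t/2))^{2/(2+m)}$. Indeed, (2.7) holds with $D=1$ because $\kappa_Y\ge Y$.

For (1.8) we use the decompositions from the proof of Lemma 2.4, now with $\alpha=\varepsilon$ if $\nu\le\frac12$. In every case $\|w-w'\|\le h$ and

$$\|w'\|+\sqrt\varepsilon\|\eta\|+\varepsilon\|\zeta\|\le C\varphi(\varepsilon).$$

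Thus (2.5) gives $\|N_\varepsilon(u)-y\|\le hs+s^2/2+C\varphi(\varepsilon)$. Following [9], we divide the error by the expected rate and put $\psi=X/\varphi(\varepsilon)^2$. By the identity in (2.4),

$$\tfrac12\dot\psi\le-\Big(1-h-\frac s2+\frac d{dt}\ln\varphi(\varepsilon)\Big)\psi+C\sqrt\psi .$$

The quantity $-\frac d{dt}\ln\varphi(\varepsilon)$ is at most $\nu c_\varepsilon$ in the Hölder case and tends to zero in the logarithmic case. Since $s\to0$, the bracket is eventually bounded below by a positive constant. Therefore $\psi$ is bounded. $\square$

**Remark 3.1.** For exact data, under (1.3) with $\rho>\sqrt2\|u_0-y\|$, (1.4) and $h\le1$, Bakushinskii's iteration $u_{n+1}=N_{\varepsilon_n}(u_n)$ also converges, for every positive null sequence $(\varepsilon_n)$. Indeed, (2.5) with $w'=w$ shows that the ball $s\le\sqrt2h$ is invariant. Taking $w'=w_\alpha$ and letting $\alpha\to0$, we find that $\bar s=\limsup\|u_n-y\|$ satisfies $\bar s^2\le\bar s^4/4+h^2\sin^2\bar s$. By (2.3), $\bar s=0$.

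**Proof of Theorem 1.2.** *Construction.* Let $\chi_0,\chi_1,\dots$ be the standard basis of $\ell^2$, and let $\Sigma\chi_k=\sigma_k\chi_k$ with $\sigma_k=\mathrm e^{-k^2}$. In part (a) put $\gamma(t)=\frac12(1+t)^{-1/2}$. Define

$$b_0=\sqrt{1-\gamma(0)},\qquad b_k=\sqrt{\gamma(k-1)-\gamma(k)}\quad(k\ge1),\qquad n=b_0\chi_0-\sum_{k\ge1}b_k\chi_k .$$

Then $\|n\|=1$ and

$$\sum_{k\ge t}b_k^2\ge\gamma(t),\qquad t>0 . \tag{3.1}$$

Fix $\theta\in(0,1]$ and let $L$ be the segment from $0$ to $\theta n$. In part (a), let $K$ be the closed ball of radius $\theta$ about $0$. In part (b), let $K=\{z:|z_k|\le b_k\text{ for all }k\}$, which is a compact subset of the unit ball. Put

$$\Psi_K(z)=\max_{\xi\in K}\big[(\xi,z)-\tfrac12\|\xi\|^2\big]=\tfrac12\|z\|^2-\tfrac12\operatorname{dist}(z,K)^2 .$$

The gradient of $\Psi_K$ is the metric projection $P_K$. Define $\Psi_L$ in the same way, and take (2.9) with

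$$g(z)=z_0+\Psi_K(z)-\Psi_L(z),\qquad\nabla g(z)=\chi_0+P_Kz-P_Lz .$$

The reflections $2P_K-I$ and $2P_L-I$ are nonexpansive, and $P_K-P_L$ is half their difference. So $\nabla g$ is nonexpansive and $F$ is admissible.

In part (b), compactness of $K$ and $L$ makes $g$ weakly sequentially continuous. Since $\Sigma$ is compact, $F$ has the stated continuity property.

The plane spanned by $(1,0)$ and $(0,\chi_0)$ contains $u_0-y$ and reduces $F'(0)$, which is invertible on it. This gives (1.5) with $E=C_\varphi h$, where $C_\varphi$ depends only on $\varphi$.

*General behavior of the solution.* The numerator in (2.11) equals

$$h+\tfrac12\|P_Kz\|^2-\tfrac12\|P_Lz\|^2 .$$

In part (a) it is at least $h$, because $\|P_Lz\|\le\min\{\|z\|,\theta\}=\|P_Kz\|$. In part (b) it is at least $h-\frac12>0$. Thus $0<\mu\le h+\frac12$. Since $\|\nabla g\|\le3$, (2.10) shows that the solution is bounded and global.

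Each diagonal entry $Q_k=\varepsilon/(\sigma_k^2+\varepsilon)$ of $Q$ tends to zero. Hence each $z_k(t)\to0$, and so $\Sigma z(t)\to0$. The third equation in (2.10) gives $x-g(z)\to0$. Therefore $F(u(t))\to0=f$.

Next, write $P_Lz=a(t)n$ with $a\ge0$, and $(P_Kz)_k=\pi_k(t)z_k$ with $0\le\pi_k\le1$. For $k\ge1$,

$$\dot z_k=(\mu Q_k\pi_k-1)z_k+\mu Q_k\,a\,b_k,\qquad z_k(0)=0 . \tag{3.2}$$

Variation of constants and $Q_k\ge Q_0$ give

$$z_k(t)\ge c(t)\,b_k,\qquad c(t)=\int_0^t\mathrm e^{\tau-t}\mu(\tau) Q_0(\tau)a(\tau)\,d\tau . \tag{3.3}$$

Since $(n,\dot z(0))=\mu(0)Q_0(0)b_0>0$, the function $a$ is positive for small $t>0$. Hence $c(t)>0$ for all $t>0$.

We need two more estimates. From $\|\nabla g(z)-\chi_0\|\le\|z\|$ we get

$$(Q\nabla g,\nabla g)\le2\varepsilon+2\|z\|^2 . \tag{3.4}$$

From (1.6) we get

$$\sigma_k^2/\varepsilon(\tau)\le\mathrm e^{-2t^2+c_\varepsilon t}/\varepsilon(0),\qquad0\le\tau\le t\le k . \tag{3.5}$$

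*Part (a).* Suppose that $z(t)\to0$. Choose $t_0>0$ such that $\|z\|\le\theta$ for $t\ge t_0$. For these times we can take $\pi_k=1$, and (3.4) gives

$$\mu Q_k\ge\frac h{(1+3\varepsilon+2\|z\|^2)(1+\sigma_k^2/\varepsilon)}\ge h\big(1-3\varepsilon-2\|z\|^2-\sigma_k^2/\varepsilon\big).$$

For $k\ge t\ge t_0$, drop the last term of (3.2) and integrate from $t_0$ to $t$, using (3.3) at $t_0$. By (3.5), the integral of $\sigma_k^2/\varepsilon$ is bounded independently of $k$ and $t$. Squaring, summing over $k\ge t$ and using (3.1), we obtain a constant $c>0$ with

$$\|z(t)\|^2\ge c\,\gamma(t)\exp\Big(2(h-1)t-6h\int_0^t\varepsilon\,d\tau-4h\int_0^t\|z\|^2d\tau\Big),\qquad t\ge t_0 . \tag{3.6}$$

Both integrals are $o(t)$.

If $h>1$, (3.6) contradicts $z\to0$. On the other hand, any norm limit of $u(t)$ would solve $F(u)=0$ and hence equal $0$. This proves (i).

If $h\le1$, then $z\to0$ by Theorem 1.1, so (3.6) holds. Assertion (iii) follows at once. In case (ii) put $J(t)=\int_0^t\|z\|^2d\tau$. Then (3.6) gives $\frac d{dt}\mathrm e^{4J}\ge c'(1+t)^{-1/2}$ with $c'>0$. Hence $J(t)\ge\frac18\ln t-C$ for large $t$, which is impossible if $\limsup t\|z(t)\|^2<\frac18$.

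*Part (b).* If $z(t)\not\to0$, there is nothing to prove. Otherwise $\mu\to h>1$ by (2.11) and (3.4). Choose $t_0>0$ with $\mu\ge(1+h)/2$ on $[t_0,\infty)$. For large $t$ and $k\ge t$, (3.5) shows that $\mu Q_k\ge1$ on $[t_0,t]$. On this interval,

$$\dot z_k\ge-z_k+\min\{z_k,b_k\},$$

so $z_k$ does not decrease while it is at most $b_k$. With (3.3) we get $z_k(t)\ge\min\{c(t_0),1\}\,b_k$. Now (3.1) yields $\|z(t)\|^2\ge\min\{c(t_0),1\}^2\gamma(t)$ for large $t$. $\square$

**Proof of Corollary 1.3.** Put $N=2/d$ and choose $\theta\in(0,1]$ so small that $\omega(s)\ge Ns$ for $0<s\le4\theta/N$. Let $F_\theta$ be the operator of Theorem 1.2 (a) constructed with this $\theta$. Set

$$F(u)=F_\theta(Nu)/N,\qquad y=0,\qquad u_0=(d,0).$$

Then $\|F'\|\le1+\sup\|\nabla g\|\le4$. Since $F'(0)=F_\theta'(0)$, (1.5) holds with $E=C_\varphi d$. Both $K$ and $L$ lie in the ball of radius $\theta$, so Lemma 2.5 gives

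$$\|R(\bar u,u)-I\|\le\min\{N\|\bar u-u\|,\ 4\theta\}\le\omega(\|\bar u-u\|).$$

Finally, $Nu(t)$ solves (1.2) for $F_\theta$ with initial guess $(2,0)$. By Theorem 1.2 (a)(i) it has no limit. $\square$

For the last two proofs we take $\delta_0$ so small that, for $\delta\le\delta_0$ and all $h\in[\frac12,1]$, definition (1.9) gives

$$\delta\le\Delta\le\Lambda\le\Delta^{1/(2\beta+1)},\qquad\kappa=\max\{1-h,\Lambda^2\}\le\tfrac12 . \tag{3.7}$$

**Proof of Theorem 1.4.** Write $\varepsilon_\delta=\varepsilon(t_\delta)$. Substitution of (1.9) and (1.10) shows that

$$\varphi(\varepsilon_\delta)^2=\kappa^{1+m}\Lambda^2,\qquad\delta^2/\varepsilon_\delta\le C\kappa\Lambda^2 . \tag{3.8}$$

In the Hölder case the second relation is an equality with $C=1$. In the logarithmic case it follows from $\delta\le C\varphi(\delta)^2$.

By (1.10), (3.7) and (3.8), both $\varepsilon_\delta$ and $\delta^2/\varepsilon_\delta$ tend to zero with $\delta$, uniformly in $h$. Fix $\alpha$ with $E\varphi(\alpha)\le1/200$. For $\delta_0$ small enough, $t_\delta\ge1$ and Lemma 2.3 applies on $[0,t_\delta]$.

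Since $\varepsilon(t_\delta/2)\le\sqrt2\,\varepsilon_\delta$, relations (2.2), (3.7) and (3.8) give (2.7) with $t=t_\delta$ and $Y=\Lambda^2$. Moreover,

$$1/t_\delta\le2\varepsilon_\delta^2\le C\varphi(\varepsilon_\delta)^2\le C\Lambda^2 .$$

Lemma 2.4 now gives $X(t_\delta)\le C\Lambda^2$. $\square$

**Proof of Theorem 1.5.** Split $\ell^2$ into planes indexed by the pairs of integers $0\le i\le j$. On the plane $(i,j)$ put

$$\Sigma=\operatorname{diag}(2^{-j},8^{-j}),\qquad B=n_in_i^{T},\qquad n_i=\big(2^{-i},\sqrt{1-4^{-i}}\big)^T .$$

Then $\Sigma$ is compact and $B$ is an orthogonal projection. Let $F$ be the operator (2.9) with $g(z)=\frac12(Bz,z)$. In each case below we apply Lemma 2.6 within one plane, with $\chi$ its first basis vector and $\sigma=2^{-j}$. Note that $B\chi=\chi$ if $i=0$.

If $h>1$, take $i=0$, $\sigma\le\delta$, $a=1$ and $z=\min\{1,\sqrt{h^2-1}\}\,\chi$. Then $r=0$, and the assertion follows.

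Now let $\frac12\le h\le1$ and $a=h-\kappa/2$. By (3.7),

$$a\ge\tfrac14,\qquad0<1-a\le\tfrac32\kappa,\qquad h^2-a^2\ge\tfrac38\kappa\ge\tfrac14\Lambda^2 .$$

It therefore suffices to find $z$ with $z-aBz=r\chi$ and

$$\Lambda/32\le\|z\|\le\Lambda/2,\qquad\|\Sigma z\|\le\delta,\qquad 0\le r\le C\varphi(\sigma^2), \tag{3.9}$$

where $C$ depends only on $\varphi$.

*The logarithmic case and the case $\nu\le\frac12$.* Take $i=0$, choose $j$ with $\delta/(2\Lambda)<\sigma\le\delta/\Lambda$, and let $z=\frac12\Lambda\chi$. The first two conditions in (3.9) hold, and $r=\frac12(1-a)\Lambda\le\kappa\Lambda$. In the Hölder case,

$$\kappa\Lambda=(\delta/\Lambda)^{2\nu}\le2\sigma^{2\nu}.$$

In the logarithmic case $\sigma\ge\delta/2$, so $\kappa\Lambda=\varphi(\delta)\le2^p\varphi(\delta^2)\le C\varphi(\sigma^2)$.

*The case $\frac12<\nu\le1$.* Here $\Lambda=\Delta/\sqrt\kappa$ and $\Delta\le\kappa$. Choose $j$ with $\frac12\delta^{1/(2\nu+1)}<\sigma\le\delta^{1/(2\nu+1)}$. Then

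$$\sigma^2\le\sigma^{2\nu}\le\Delta\le4\sigma^{2\nu},\qquad\sigma\Delta\le\delta,\qquad\sigma^3\le\delta .$$

Choose $i$ such that $\theta=2^{-i}$ lies in $(\sqrt\kappa/2,\sqrt\kappa\,]$. Since $\sigma\le\sqrt\kappa$, we have $i\le j$. Put

$$z=\frac\Lambda8\Big(a\,n_i+\frac{1-a}\theta\,\chi\Big).$$

From $Bn_i=n_i$, $B\chi=\theta n_i$ and $(1-a)/\theta\le3\sqrt\kappa$ we obtain

$$z-aBz=r\chi,\qquad r=\frac{\Lambda(1-a)}{8\theta}\le\tfrac38\Delta\le\tfrac32\sigma^{2\nu}.$$

The same bound on $(1-a)/\theta$ gives $\|z\|\le\Lambda/2$. Since $(n_i,\chi)>0$, we also have $\|z\|\ge a\Lambda/8\ge\Lambda/32$. Finally, the two coordinates of $z$ are nonnegative and at most $\Delta/2$ and $1/8$, respectively. Hence

$$\|\Sigma z\|\le\sigma\Delta/2+\sigma^3/8\le\delta,$$

and (3.9) holds. $\square$
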